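# Proximal-Tracking with Uncoordinated Penalties: Rigidity of the Metric and a Mixing-Time Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-Tracking solves convex decision-coupled problems over a fixed undirected network for every value of a penalty parameter shared by the agents. We ask how precisely it has to be shared. Each agent gets its own penalty, scalar or matrix, and the penalties are called *safe* if the algorithm still converges on every problem covered by the original guarantee. With two or more decision variables, we prove that matrix penalties can be safe only if they are exactly proportional. Scalar penalties may differ: a matrix inequality built from a Poisson equation on the graph is necessary for safety, and is sufficient when it holds with an explicit margin. For networks with large mixing time and self-weights bounded away from one, we determine asymptotically the largest relative spread that is always safe. Its order is the inverse of the total-variation mixing time, which can be much smaller than the spectral gap.

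*Key words:* Distributed Optimization; Proximal Algorithm; Uncoordinated Penalties; Mixing Time.

## 1 Introduction

A distributed algorithm should require as little prior agreement as possible. Agents whose costs and constraints are private have good reasons to tune and precondition their subproblems on their own. It is therefore useful to know which parameters must be common, and to what accuracy.

We study this question for Proximal-Tracking, introduced by Falsone and Prandini [3] to minimize a sum of local convex costs over the intersection of local convex sets. The method needs no smoothness and converges for any common penalty $c>0$. A linear rate under strong convexity and calmness was recently proved in [14], again for a common penalty. Its fixed points, however, remain optimal when every agent uses a different penalty. The only issue is whether the iterates still reach them.

For gradient-tracking [7], uncoordinated step-sizes go back to [13]. In [8], linear convergence is proved for smooth strongly convex problems when the relative spread of the step-sizes is below a multiple of the spectral gap divided by the condition number. The work in [12] removes the restriction on the spread, but needs all steps to be small relative to the smoothness constant. These conditions say nothing about nonsmooth or constrained problems. The method in [6] handles nonsmooth terms and different step-sizes by adapting the consensus weights to them.

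The closest results concern two-operator splitting. Ryu [11] showed that the two step-sizes of Douglas–Rachford splitting must coincide if it is to converge for all monotone operators in dimension at least two. Nilsson, Åkerman and Giselsson [9] showed, with a Lyapunov function containing Bregman terms, that they may differ for convex functions. No network is involved in those works.

We prove the following for problems with at least two decision variables.

1. Matrix penalties that are not exactly proportional make Proximal-Tracking diverge on some system of linear equations, on every admissible network.
2. For scalar penalties, an explicit $N\times N$ matrix inequality is necessary for safety, and is sufficient with an explicit margin.
3. If the mixing time is large and the self-weights are bounded away from one, the tolerated spread is of the order of the inverse mixing time. We also find the asymptotically exact constant.
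4. On a periodic grid of $N$ agents with the standard lazy weights, the relative amount by which a single agent can safely lower its penalty is of order $1/N$ in one dimension, $1/\log N$ in two, and $1$ in higher dimensions.

We also show that no mismatch is tolerated for monotone operators, and that a local change of the weights makes all penalties safe when the self-weights are at least $1/2$. To our knowledge, these are the first convergence and divergence results for Proximal-Tracking with unequal penalties.

Adding function values to a quadratic Lyapunov function is a classical idea from absolute stability [15], used in optimization in [4, 9]. The new ingredient is to give each agent's term its own weight, obtained from a Poisson equation. The same equation appears in our counterexamples, which is why the bounds match.

Section 2 fixes the setting. Section 3 states and proves the results, Section 4 works out examples, and Section 5 concludes.

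**Notation.** The all-ones vector is $\mathbb 1$, the entrywise product is $\circ$, and $\iota=\sqrt{-1}$. For a matrix $S$, $\|S\|$ is the spectral norm and $S^+$ the pseudoinverse. If $S\succeq0$, then $\|x\|_S^2=x^\top Sx$. An $N\times N$ matrix $S$ acts on stacked vectors in $\mathbb R^{Nn}$ as $S\otimes I_n$, under the same symbol. The convex conjugate of $\varphi$ is $\varphi^*$, and $\Delta z_k=z_k-z_{k-1}$.

## 2 Preliminaries

### 2.1 Optimization Problem and Assumptions

A group of $N\ge2$ agents has to solve

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^NX_i. \tag{$\mathcal P$}$$

**Assumption 1 (Convexity and solvability).** *Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $X_i$ is closed and convex, the relative interiors of the $X_i$ intersect, and $\mathcal P$ has an optimal solution.* □

Let $\varphi_i$ be $f_i$ plus the indicator function of $X_i$. We call $(x^\star,v^\star)$ an *optimal pair* if $v_i^\star\in\partial\varphi_i(x^\star)$ and $\sum_iv_i^\star=0$. In that case $x^\star$ solves $\mathcal P$. An optimal pair exists by [10, Theorem 23.8].

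### 2.2 Distributed Computation Framework

The following assumption, which covers the networks of [3], holds throughout.

**Assumption 2 (Network).** *The weight matrix $W=(w_{ij})$ is symmetric, stochastic and positive semi-definite, and its positive entries define a connected graph.* □

Set $L=I-W$, $J=\frac1N\mathbb 1\mathbb 1^\top$ and $\alpha=\min_i(1-w_{ii})>0$. Let $\lambda\in(0,1]$ be the spectral gap, that is, the smallest nonzero eigenvalue of $L$. Then

$$L^2\preceq L\preceq I-W^2\preceq2L,\qquad\lambda(I-J)\preceq L. \tag{1}$$

The matrix $L^+=\sum_{t\ge0}(W^t-J)$ is the fundamental matrix of the random walk $W$. Define

$$\tau=\tfrac12\max_i\sum_j|L^+_{ij}|. \tag{2}$$

Note that $1/\lambda=\|L^+\|\le2\tau$.

The mixing time $t_{\rm mix}$ is the first $t$ at which any two rows of $e^{-tL}$ are within total-variation distance $1/e$. By a theorem of Aldous ([1]; [2, Theorem 4.6]), $t_{\rm mix}$ and $\max_{i,l}\sum_j|L^+_{ij}-L^+_{lj}|$ agree up to universal constant factors. The latter lies in $[2\tau,4\tau]$, because the rows of $L^+$ average to zero. Thus $\tau$ is the mixing time up to universal constants. We use this fact only to interpret the results.

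### 2.3 Proximal-Tracking with Local Penalties

Agent $i$ holds a symmetric positive definite penalty $C_i\in\mathbb R^{n\times n}$, and we write $D_i=C_i^{-1}$. The algorithm of [3] is the case $C_i=cI$ of the following.

**Algorithm 1** (agent $i$). Choose any $x_{i,0},v_{i,0}\in\mathbb R^n$ and set $g_{i,0}=v_{i,0}$. For $k\ge0$:

1. $\xi_{i,k}=\sum_jw_{ij}x_{j,k}$ and $\gamma_{i,k}=\sum_jw_{ij}g_{j,k}$
2. $x_{i,k+1}=\operatorname{argmin}_{x\in X_i}\big\{f_i(x)+(\gamma_{i,k}-v_{i,k})^\top x+\frac12\|x-\xi_{i,k}\|_{D_i}^2\big\}$
3. $g_{i,k+1}=D_i(\xi_{i,k}-x_{i,k+1})$
4. $v_{i,k+1}=v_{i,k}+g_{i,k+1}-\gamma_{i,k}$

Stack the local vectors into $x_k,g_k,v_k$, and let $C=\operatorname{blkdiag}(C_i)$ and $D=C^{-1}$. The steps are equivalent to

$$x_{k+1}=Wx_k-Cg_{k+1}, \tag{3a}$$
$$g_{k+1}=Wg_k+v_{k+1}-v_k, \tag{3b}$$
$$v_{i,k+1}\in\partial\varphi_i(x_{i,k+1}),\quad i=1,\dots,N. \tag{3c}$$

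By (3b) and the initialization, $Jg_k=Jv_k$ for all $k$.

At a fixed point, (3b) makes all $g_i$ equal to some $\bar g$, and summing (3a) over the agents gives $(\sum_iC_i)\bar g=0$. Hence $g=0$, $Lx=0$ and $Jv=0$. Fixed points are therefore optimal pairs, whatever the penalties.

**Definition 1 (Safety).** *For given $W$ and $n$, the penalties are* safe *if, for every problem satisfying Assumption 1 and every initialization, all $x_{i,k}$ converge to the same optimal solution.* □

## 3 Safe and Unsafe Penalties

### 3.1 Main Results and Interpretation

The agents must first agree exactly on the shape of their penalties.

**Theorem 1 (Rigidity of the metric).** *Let $n\ge2$, and suppose that the $C_i$ are not all scalar multiples of one matrix. Then there is a problem, with every $f_i=0$ and every $X_i$ a line through the origin, on which $\{x_k\}$ is unbounded for some initialization.* □

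If $C_i=c_iC_0$, the change of variable $x\mapsto C_0^{-1/2}x$ reduces the algorithm to scalar penalties $c_i$ and preserves Assumption 1. A common factor can be absorbed into $C_0$. We therefore normalize scalar penalties $c=(c_1,\dots,c_N)$ to have mean one, and view $C$ and $D$ as $N\times N$ diagonal matrices. Define

$$\psi=L^+c,\qquad\eta=\|c-\mathbb 1\|_\infty,\qquad a=1+\|\psi\|_\infty. \tag{4}$$

The vector $\psi$ is the zero-mean solution of the Poisson equation $L\psi=c-\mathbb 1$. Its entry $\psi_i=\sum_{t\ge0}((W^tc)_i-1)$ adds up the expected excess penalty met by a random walk started at $i$. With $\Psi=\operatorname{diag}(\psi)$ and $K=LDL$, let

$$\Gamma=D-WDW+\Psi K+K\Psi. \tag{5}$$

**Theorem 2 (Safety criterion).** *Consider scalar penalties with mean one.*

*(a) If $n\ge2$ and the penalties are safe, then $\Gamma\succeq0$.*

*(b) If $\Gamma\succeq\mu L$ for some $\mu\in(0,1]$ with $\mu\ge400\,a\eta/\sqrt\lambda$, the penalties are safe for every $n$.*

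*(c) If $\|\psi\|_\infty\le1/100$, the penalties are safe for every $n$.* □

The margin in (b) is small enough to locate the worst-case threshold asymptotically. Let $r^\star$ be the supremum of those $r$ for which all scalar penalties with $\max_ic_i/\min_ic_i\le1+r$ are safe. For $\phi\in\mathbb R^N$, define $L_\phi$ by

$$(L_\phi b)_i=\sum_jw_{ij}\phi_j(b_i-b_j),$$

and set

$$\chi=\max_{\theta\in[0,1]^N}\ \max_{b\in\mathbb R^N,\ Lb\ne0}\ \frac{-2(Lb)^\top L_{L^+\theta}\,b}{b^\top(I-W^2)b}. \tag{6}$$

**Theorem 3 (Mixing-time threshold).** *Let $n\ge2$. Then $r^\star\ge1/(100\tau)$. If $\alpha\tau>1$, then also $r^\star\le1/(\alpha\tau-1)$. Moreover, along any sequence of networks with $\tau\to\infty$ and $\alpha$ bounded away from zero,*

$$r^\star=\frac{1+O(\tau^{-1/2})}{\chi}.\qquad\square$$

The spectral gap cannot replace $1/\tau$ here. For lazy walks on regular expanders of fixed degree, $\lambda$ is bounded below but $t_{\rm mix}=\Theta(\log N)$ [5]. Hence $r^\star=\Theta(1/\log N)$ on these networks.

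**Corollary 1 (One deviating agent).** *Let $n\ge2$ and $0<\epsilon<1$. Suppose that agent $i$ uses $1-\epsilon$ times the scalar penalty of all the others. This is safe if $\epsilon\max_jL^+_{jj}\le1/200$, and unsafe if $\epsilon L^+_{ii}\ge1/\alpha$.* □

For the lazy walk on a $d$-dimensional torus with equal sides, $L^+_{ii}$ has order $N$, $\log N$ and $1$ for $d=1$, $d=2$ and fixed $d\ge3$, respectively [2, Chapter 5]. Thus an arbitrarily small deviation by one agent is unsafe on large grids exactly in the dimensions where random walk is recurrent.

The positive results depend on the local operators being subdifferentials.

**Proposition 1 (Monotone operators).** *Let $n=2$, and suppose that the scalar penalties are not all equal. There are skew-symmetric linear maps with invertible sum such that (3), with these maps in place of the $\partial\varphi_i$, has an unbounded trajectory with $g_0=v_0$.* □

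Finally, the restrictions disappear if neighbors disclose their penalties once and reweight their links, in the spirit of the adapted weights of [6].

**Proposition 2 (Local reweighting).** *Suppose that $w_{ii}\ge1/2$ for all $i$. Let $H_{ij}=2w_{ij}(C_i+C_j)^{-1}$, and replace Step 1 by*

$$\xi_{i,k}=x_{i,k}-C_i\sum_jH_{ij}(x_{i,k}-x_{j,k}),\qquad\gamma_{i,k}=g_{i,k}-\sum_jH_{ij}(C_ig_{i,k}-C_jg_{j,k}). \tag{7}$$

*This changes nothing when the $C_i$ are equal, and it makes all positive definite penalties safe.* □

The two propositions are proved in the Appendix.

### 3.2 Algorithm Analysis

#### 3.2.1 Second-Order Reformulation

Besides $K=LDL$, define

$$B=LDW+WDL,\qquad M=WDW,\qquad R=B+\tfrac12K. \tag{8}$$

Then $K+B+M=D$, so for scalar penalties $\Gamma=K+B+\Psi K+K\Psi$.

Let $u_k=\Delta x_k$. Relation (3b) reads $\Delta v_k=Lg_k+W\Delta g_k$. Together with (3a), this gives

$$g_k=-D(Lx_k+Wu_k)\quad(k\ge1),\qquad-\Delta v_k=Kx_k+Bu_k+M\Delta u_k\quad(k\ge2). \tag{9}$$

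This is a discrete mechanical system with stiffness $K$, damping $B$ and mass $M$. For equal penalties $R\succeq0$, and energy is dissipated. For unequal scalar penalties $\mathbb 1^\top R\mathbb 1=0$ but $R\mathbb 1=LD\mathbb 1\neq0$, so $R$ is indefinite and the energy argument fails.

#### 3.2.2 Properties of the Matrices

**Lemma 1 (Identities and bounds).** *For scalar penalties with mean one and all $b,\phi\in\mathbb R^N$,*

$$L(\phi\circ b)=(L\phi)\circ b+L_\phi b,\qquad\|L_\phi b\|\le\sqrt2\,\|\phi\|_\infty\|b\|_L, \tag{10a}$$
$$b^\top\Gamma b=2\|b\|_L^2-\|b\|_K^2+2(DLb)^\top L_\psi b, \tag{10b}$$
$$\psi_i\le-1/\alpha\ \Longrightarrow\ \Gamma_{ii}<0. \tag{10c}$$

*If $\eta\le1/2$, then $\frac23I\preceq D\preceq2I$, $\|D-I\|\le2\eta$, and*

$$\|B-2WL\|\le4\eta,\qquad b^\top Rb\ge\tfrac14\|b\|_L^2-16\eta^2\|b\|^2. \tag{10d}$$

PROOF. See the Appendix. □

These relations extend to stacked vectors $b$, one coordinate at a time.

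#### 3.2.3 Divergence Analysis: Growing Modes

For $s\in\mathbb C$, let

$$Q(s)=(L+sW)D(L+sW)=K+sB+s^2M.$$

**Lemma 2 (Growing modes).** *Suppose that the pairs $(x,v)$ allowed by (3c) form a linear subspace. Suppose that its complexification contains a pair with $x\ne0$ and $sv=-Q(s)x$, where $0<|1-s|<1$. Then $\{x_k\}$ is unbounded for some initialization with $g_0=v_0$.*

PROOF. Put $z=1/(1-s)$ and $g=-D(L+sW)x$. Since $I-z^{-1}W=L+sW$, the real and imaginary parts of $z^k(x,g,v)$ satisfy (3). As $|z|>1$, one of them has an unbounded first component. After multiplying by $\iota$ if necessary, it is the real part.

Applying $J$ to $(L+sW)g=sv$ gives $Jg=Jv$, so $v-Wg$ lies in the range of $L$. The first iterate depends on the initial state only through $Wx_0$ and $v_0-Wg_0$. Hence the initialization $x_0=\operatorname{Re}x$, $g_0=v_0=L^+\operatorname{Re}(v-Wg)$ generates this trajectory for $k\ge1$. □

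In particular, let $f_i=0$ and $X_i=\mathbb Ra_i$ for nonzero vectors $a_i$, and put $A=\operatorname{blkdiag}(a_i)\in\mathbb R^{Nn\times N}$. Condition (3c) says that $x=At$ for some $t$ and that $A^\top v=0$. Lemma 2 then applies as soon as

$$\det\big(A^\top Q(s)A\big)=0\quad\text{for some $s$ with }0<|1-s|<1. \tag{11}$$

#### 3.2.4 Convergence Analysis: A Lyapunov Function

**Lemma 3 (Convergence certificate).** *Consider scalar penalties with mean one and $\eta\le1/2$. Let $P=\operatorname{diag}(p_i)$ and $p=\|P\|$. Let $G$ be symmetric with $\|G\|\le1/12$, and let $\beta\ge1+120p^2$. Define*

$$\begin{aligned}\Phi(x,u)={}&x^\top(R+PK)x+x^\top(PB-G)u\\&+u^\top\Big(\beta R+(\tfrac12I-P)M+\tfrac12G\Big)u-\frac{p^2}{\beta}\|u\|^2.\end{aligned} \tag{12}$$

*If $\Phi(x,u)\ge\epsilon(\|x\|_L^2+\|u\|^2)$ for some $\epsilon>0$ and all $x,u$, the penalties are safe.*

PROOF. *Centering.* Fix an optimal pair. Subtract $x^\star$ from each $x_{i,k}$ and $v_i^\star$ from each $v_{i,k}$, and replace $\varphi_i(x)$ by $\varphi_i(x^\star+x)-\varphi_i(x^\star)-v_i^{\star\top}x$. This preserves (3) and $Jg_k=Jv_k$. Now $\varphi_i\ge0$ and $\varphi_i^*\ge0$, and for $k\ge1$ Fenchel's equality gives

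$$x_k^\top v_k=\sum_i\big(\varphi_i(x_{i,k})+\varphi_i^*(v_{i,k})\big)\ge0. \tag{13}$$

*Energy identities.* For $k\ge1$, let $y_k=-v_k-Bx_k-Mu_k$. By (9), $Jy_k=Jg_k-Jv_k=0$, so $y_k$ lies in the range of $K$. Also $\Delta y_k=Kx_k$ for $k\ge2$, whence $x_k^\top y_k=(\Delta y_k)^\top K^+y_k$. Define

$$E_k=\tfrac12\|y_k\|_{K^+}^2+\tfrac12\|x_k\|_M^2,\qquad F_k=\tfrac12\|x_k\|_K^2+\tfrac12\|u_k\|_M^2.$$

Multiply the definition of $y_k$ by $x_k^\top$ and the second relation in (9) by $u_k^\top$. For symmetric $S$ we have $2z_k^\top S\Delta z_k=\Delta(z_k^\top Sz_k)+(\Delta z_k)^\top S\Delta z_k$. Hence, for $k\ge2$,

$$\begin{aligned}\Delta E_k&=-x_k^\top v_k-x_k^\top Rx_k-\tfrac12\|u_k\|_M^2,\\\Delta F_k&=-u_k^\top\Delta v_k-u_k^\top Ru_k-\tfrac12\|\Delta u_k\|_M^2.\end{aligned} \tag{14}$$

*Subgradient inequality.* Since $x_{i,k}\in\partial\varphi_i^*(v_{i,k})$,

$$x_{i,k-1}^\top\Delta v_{i,k}\le\Delta\varphi_i^*(v_{i,k})\le x_{i,k}^\top\Delta v_{i,k}.$$

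In particular $u_{i,k}^\top\Delta v_{i,k}\ge0$. Use the upper bound when $p_i\ge0$ and the lower bound when $p_i<0$. As $\beta\ge p$, we get

$$\sum_ip_i\Delta\varphi_i^*(v_{i,k})\le x_k^\top P\Delta v_k+\beta u_k^\top\Delta v_k. \tag{15}$$

*Decrease.* Define

$$V_k=E_k+\beta F_k+\sum_ip_i\varphi_i^*(v_{i,k})+x_k^\top PMu_k+\tfrac12x_k^\top Gx_k.$$

The increments of the last two terms are, respectively,

$$x_k^\top PM\Delta u_k+u_k^\top PM(u_k-\Delta u_k)\qquad\text{and}\qquad x_k^\top Gu_k-\tfrac12u_k^\top Gu_k.$$

Combine these with (14) and (15), and substitute (9) into $x_k^\top P\Delta v_k$. The terms $\beta u_k^\top\Delta v_k$ and $x_k^\top PM\Delta u_k$ cancel. The remaining terms containing $\Delta u_k$ satisfy

$$-u_k^\top PM\Delta u_k-\tfrac\beta2\|\Delta u_k\|_M^2\le\tfrac1{2\beta}\|Pu_k\|_M^2\le\tfrac{p^2}\beta\|u_k\|^2.$$

Therefore

$$\Delta V_k\le-x_k^\top v_k-\Phi(x_k,u_k),\qquad k\ge2. \tag{16}$$

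*Positivity.* We omit the index $k$. By (13) and the definition of $y$,

$$0\le\sum_i\varphi_i^*(v_i)\le x^\top v\le\|x\|_K\|y\|_{K^+}+2\|x\|_K\|x\|_M+\|x\|_M\|u\|_M\le8\sqrt{EF}.$$

Also $\|x\|\le\|Lx\|+\|Wx\|\le\sqrt3(\sqrt E+\sqrt F)$. It follows that

$$|x^\top PMu|\le4p(\sqrt{EF}+F),\qquad\tfrac12|x^\top Gx|\le\tfrac14(E+F).$$

Using $12p\sqrt{EF}\le\frac12E+72p^2F$ and $4p\le\frac12+8p^2$, we obtain

$$|V-(E+\beta F)|\le\tfrac34E+(\tfrac34+80p^2)F\le\tfrac34(E+\beta F). \tag{17}$$

*Convergence.* By (16) and (17), $V_k$ is nonnegative and nonincreasing, $x_k$ and $y_k$ are bounded, $Lx_k\to0$, and $u_k\to0$. Hence $v_k$ is bounded, and $Jv_k=Jg_k\to0$ by (9). Subdifferentials have closed graphs, so a subsequence of the original iterates converges to an optimal pair.

Repeat the construction centered at that pair. Along the subsequence, $E_k$ and $F_k$ tend to zero, and so does $V_k$ by (17). By monotonicity, the whole sequence $V_k$ tends to zero. Then (17) gives $x_k\to0$ in the new coordinates. □

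### 3.3 Proof of Theorem 1

There is a vector $e$ for which the $D_ie$ are not all parallel. Otherwise, every nonzero vector would be an eigenvector of each $D_j^{-1}D_i$, and these matrices would be scalar.

Put $d_i=e^\top D_ie$, and choose $h$ so that $\rho_i=h^\top D_ie/d_i$ is not constant in $i$. Then $h$ is not parallel to $e$, so $\kappa_i=h^\top D_ih-d_i\rho_i^2>0$. Let $\ell=L\rho\ne0$, and take the lines spanned by

$$a_i=e-\varepsilon\rho_ih,\qquad\varepsilon>0.$$

To verify (11), set $s=\varepsilon\sigma$ and use the coordinates $t=t_0\mathbb 1+\varepsilon L^+q$, with $\mathbb 1^\top q=0$. Then

$$\varepsilon^{-1}(L+sW)At=(q+\sigma t_0\mathbb 1)\otimes e-t_0\,\ell\otimes h+O(\varepsilon).$$

Thus $\varepsilon^{-2}t^\top A^\top Q(s)At$ is a quadratic form in $(t_0,q)$ whose coefficients are polynomials in $(\varepsilon,\sigma)$. At $\varepsilon=0$ it equals

$$\sum_id_i\big(q_i+t_0(\sigma-\rho_i\ell_i)\big)^2+t_0^2\sum_i\kappa_i\ell_i^2.$$

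Its block in $q$ is positive definite and independent of $\sigma$. Its determinant is therefore a positive constant times the Schur complement of that block. Minimizing over $q$ for real $\sigma$ and $t_0=1$ identifies the Schur complement as the polynomial

$$\frac{(N\sigma-\rho^\top L\rho)^2}{\sum_i1/d_i}+\sum_i\kappa_i\ell_i^2.$$

A root $\sigma_0$ of this polynomial has real part $\rho^\top L\rho/N>0$. By Hurwitz's theorem, the determinant has roots $\sigma_\varepsilon\to\sigma_0$ as $\varepsilon\to0$. Finally,

$$|1-\varepsilon\sigma_\varepsilon|^2=1-2\varepsilon\operatorname{Re}\sigma_0+o(\varepsilon),$$

so (11) holds for small $\varepsilon>0$. □

### 3.4 Proof of Theorem 2

**Part (a).** Suppose that $b^\top\Gamma b<0$. Since $\mathbb 1^\top\Gamma\mathbb 1=0$, the vector $b$ is not constant, and so $b^\top Kb>0$. Take orthonormal $e,h\in\mathbb R^n$ and the lines spanned by $a_i=e+\varepsilon b_ih$. With $Z=\operatorname{diag}(b)$, we have the identity of $N\times N$ matrices

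$$A^\top Q(s)A=Q(s)+\varepsilon^2ZQ(s)Z.$$

Diagonalizing $W$ shows that $s(L+sW)^{-1}=J+sL^++O(s^2)$ extends analytically to $s=0$. The same then holds for

$$T(s):=s^2Q(s)^{-1}=J+\frac sN(\mathbb 1\psi^\top+\psi\mathbb 1^\top)+O(s^2). \tag{18}$$

Let $S(s)=T(s)ZQ(s)Z$ and $m=ZKb$. The matrix $S(0)=\mathbb 1m^\top/N$ has the simple eigenvalue $\nu_0=b^\top Kb/N>0$, with right eigenvector $\mathbb 1$ and left eigenvector $m$. This eigenvalue continues analytically as $\nu(s)=\nu_0+\nu_1s+O(s^2)$, where

$$\nu_1=\frac{m^\top S'(0)\mathbb 1}{m^\top\mathbb 1}=\frac{2\psi^\top m+b^\top Bb}{N}.$$

Since $\psi^\top m=b^\top\Psi Kb$, we have $\nu_0+\nu_1=b^\top\Gamma b/N$.

By the implicit function theorem, the equation $s=\iota\varepsilon\sqrt{\nu(s)}$ has a solution

$$s=\iota\varepsilon\sqrt{\nu_0}-\tfrac12\varepsilon^2\nu_1+O(\varepsilon^3).$$

For this $s$, the matrix $T(s)A^\top Q(s)A=s^2I+\varepsilon^2S(s)$ is singular, while $T(s)$ is invertible. Moreover,

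$$|1-s|^2=1+\varepsilon^2\,\frac{b^\top\Gamma b}{N}+O(\varepsilon^3).$$

Hence (11) holds for small $\varepsilon>0$, and the penalties are unsafe.

**Part (b).** Let $\omega=a/\sqrt\lambda$, so that $\omega\ge a\ge1$ and $\omega\eta\le\mu/400$. We apply Lemma 3 with

$$P=\Big(\frac12-\frac\mu4\Big)I+2\Psi,\qquad G=JPB+(I-J)BPJ,\qquad\beta=\frac{600\omega^2}\mu.$$

Here $p\le2a$, so $\beta\ge1+120p^2$. The matrix $G$ is symmetric because $JBPJ$ is a multiple of $J$.

The Poisson equation gives $LPJ=\frac2N(c-\mathbb 1)\mathbb 1^\top$, which has norm at most $2\eta$. By (10d), $\|BPJ\|\le12a\eta$. Thus $\|G\|\le24a\eta\le1/12$.

We now bound the terms of (12). Since $K\preceq2L$,

$$x^\top(R+PK)x=x^\top\big(\Gamma-\tfrac\mu4K\big)x\ge\tfrac\mu2\|x\|_L^2.$$

Next, $PB-G=(I-J)(PB-BPJ)$, so (1) and (10d) give

$$|x^\top(PB-G)u|\le\omega\|x\|_L\big(4\|u\|_L+20\eta\|u\|\big).$$

Let $P'=\frac12I-P$. Then $\|P'\|\le2a$, and $JP'J=\frac\mu4J$ because $\psi$ has mean zero. Writing $\tilde u=(I-J)u$, we have $\|(M-J)u\|\le\|\tilde u\|+2\eta\|u\|$. Consequently,

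$$\begin{aligned}u^\top P'Mu&=\tfrac\mu4\big(\|u\|^2-\|\tilde u\|^2\big)+\tilde u^\top P'Ju+u^\top P'(M-J)u\\&\ge\big(\tfrac\mu4-4a\eta\big)\|u\|^2-5\omega\|u\|\|u\|_L.\end{aligned}$$

After applying (10d) to $\beta u^\top Ru$, the total coefficient of $\|u\|^2$ is at least

$$\frac\mu4-16a\eta-16\beta\eta^2-\frac{4a^2}\beta\ge\mu\Big(\frac14-\frac1{25}-\frac3{50}-\frac1{150}\Big)\ge\frac\mu8.$$

Altogether,

$$\begin{aligned}\Phi\ge{}&\frac\mu2\|x\|_L^2+\frac{150\omega^2}\mu\|u\|_L^2+\frac\mu8\|u\|^2\\&-4\omega\|x\|_L\|u\|_L-5\omega\|u\|\|u\|_L-\frac\mu{20}\|x\|_L\|u\|.\end{aligned}$$

By Young's inequality, the three subtracted terms are at most, respectively,

$$\frac\mu8\|x\|_L^2+\frac{32\omega^2}\mu\|u\|_L^2,\qquad\frac\mu{16}\|u\|^2+\frac{100\omega^2}\mu\|u\|_L^2,\qquad\frac\mu{40}\big(\|x\|_L^2+\|u\|^2\big).$$

Hence $\Phi\ge\frac\mu{32}(\|x\|_L^2+\|u\|^2)$, and Lemma 3 applies.

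**Part (c).** Since $c-\mathbb 1=L\psi$, we have $\eta\le0.02$ and $\|D\|\le1.03$. This time we take

$$P=2\Psi,\qquad G=\operatorname{diag}(BP\mathbb 1),\qquad\beta=2,$$

so that $p\le0.02$. From $B=DW+WD-2WDW$ we get $|B_{ij}|\le2\|D\|(W+W^2)_{ij}$. Therefore $\|G\|\le4\|D\|p\le1/12$.

The $i$-th block of $(BP-G)x$ is $\sum_jB_{ij}p_j(x_j-x_i)$. The Cauchy–Schwarz inequality and (1) give

$$\|(BP-G)x\|^2\le8\|D\|^2p^2\sum_{i,j}(W+W^2)_{ij}\|x_i-x_j\|^2\le48\|D\|^2p^2\|x\|_L^2.$$

Thus $|x^\top(PB-G)u|\le0.15\|x\|_L\|u\|$. By (10a) and (10b),

$$x^\top(R+PK)x=x^\top(\Gamma-\tfrac12K)x\ge\Big(2-\tfrac32\|D\|-2\sqrt2\|D\|\|\psi\|_\infty\Big)\|x\|_L^2\ge0.4\|x\|_L^2.$$

Finally, (10d) and $L+W^2\succeq\frac34I$ show that the second line of (12) is at least

$$\Big(\tfrac38-32\eta^2-\eta-p\|D\|-\tfrac1{24}-\tfrac12p^2\Big)\|u\|^2\ge0.25\|u\|^2.$$

Hence $\Phi\ge0.1(\|x\|_L^2+\|u\|^2)$, and Lemma 3 applies. □

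### 3.5 Proof of Theorem 3 and Corollary 1

The normalized penalties with ratio at most $1+r$ are exactly

$$c=\frac{\mathbb 1+r\theta}{1+r\bar\theta},\qquad\theta\in[0,1]^N,$$

where $\bar\theta$ is the mean of $\theta$. For these penalties $\eta\le r$ and $\psi=r'L^+\theta$, with $r/(1+r)\le r'\le r$.

Each row of $L^+$ sums to zero, so $\|L^+\theta\|_\infty\le\tau$. Theorem 2(c) then gives $r^\star\ge1/(100\tau)$.

Now let row $i$ attain the maximum in (2). Let $\theta$ be the indicator of its negative entries, and put $\phi=L^+\theta$, so that $\phi_i=-\tau$. If $\alpha\tau>1$, the choice $r=1/(\alpha\tau-1)$ gives $\psi_i\le-1/\alpha$. These penalties are unsafe by (10c) and Theorem 2(a), which proves the upper bound.

For the asymptotic formula, first test (6) with this $\theta$ and with $b$ the $i$-th unit vector. By (10a) and $\|L\phi\|_\infty\le1$, the numerator is

$$2\tau(L^2)_{ii}+2L_{ii}(L\phi)_i\ge2L_{ii}(\alpha\tau-1).$$

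The denominator is at most $2L_{ii}$. Thus $\chi\ge\alpha\tau-1$.

For any $\theta$ and any $r\le2/\chi$, we therefore have $\eta=O(1/\tau)$ and $a=O(1)$. Since $1/\lambda\le2\tau$, the margin required in Theorem 2(b) is $O(\tau^{-1/2})$. Replacing $D$ by $I$ in (10b) gives, uniformly in $b$ and $\theta$,

$$b^\top\Gamma b=b^\top(I-W^2)b+2r'(Lb)^\top L_{L^+\theta}\,b+O(1/\tau)\|b\|_L^2. \tag{19}$$

Let $\epsilon$ be a sufficiently large constant times $\tau^{-1/2}$. For $r=(1-\epsilon)/\chi$, relations (19) and (1) give $\Gamma\succeq(\epsilon-O(1/\tau))L$ for every $\theta$. These penalties are safe by Theorem 2(b).

For $r=(1+\epsilon)/\chi$, choose $\theta$ and $b$ attaining the maximum in (6). Then

$$b^\top\Gamma b\le\Big(1-\frac{1+\epsilon}{1+r}+O(1/\tau)\Big)\,b^\top(I-W^2)b<0$$

for large $\tau$, so these penalties are unsafe. This proves Theorem 3.

In the setting of Corollary 1, $\psi_j=-\epsilon L^+_{ji}/(1-\epsilon/N)$. Hence $\psi_i\le-\epsilon L^+_{ii}$. Since $L^+\succeq0$, we also have $\|\psi\|_\infty\le2\epsilon\max_jL^+_{jj}$. The corollary follows from (10c) and parts (a) and (c) of Theorem 2. □

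## 4 Numerical Examples

All the values below come from closed-form expressions.

**Two preconditioned agents.** Let $N=n=2$ and $W=J$, so that averaging is exact. Take $f_i=0$ and

$$D_1=\operatorname{diag}(1,2),\quad D_2=\operatorname{diag}(2,1),\quad X_1=\mathbb R(2,1),\quad X_2=\mathbb R(1,2).$$

Start from $x_{1,0}=(2,1)$, $x_{2,0}=(1,2)$ and $v_0=0$, an initialization of the kind suggested in [3]. By symmetry, $x_{1,k}=t_k(2,1)$ and $v_{1,k}=q_k(1,-2)$, and agent 2 holds the same vectors with swapped coordinates. Relations (3) reduce to

$$t_{k+1}=t_k+\tfrac14q_k,\qquad q_{k+1}=q_k-\tfrac12t_k.$$

The quantity $2t_k^2+q_k^2$ is multiplied by exactly $9/8$ at every iteration.

**One deviating agent on a ring.** Let $w_{ii}=1/2$ and $w_{i,i\pm1}=1/4$. With $m=|i-j|$,

$$L^+_{ij}=\frac{N^2-1}{3N}-\frac{2m(N-m)}N. \tag{20}$$

Take $N=50$, and let agent 1 use a penalty $6\%$ below the others. Then $\psi_1=-0.9996/0.9988<-1$. With $d=1/0.94$, the entry $\Gamma_{11}$ is a positive multiple of

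$$d-(1-2\psi_1)\Big(\frac d4+\frac18\Big)<\frac d4-\frac38<0.$$

These penalties are therefore unsafe.

**The threshold on a large ring.** By (20),

$$\tau\sim N^2\int_0^1\big|t^2-t+\tfrac16\big|\,dt=\frac{N^2}{9\sqrt3}.$$

For $\phi=L^+\theta$, second differences are bounded by $4$, so neighboring values differ by $O(N)$. The ratio in (6) therefore equals

$$\frac{-2\sum_j\phi_j(Lb)_j^2}{b^\top(I-W^2)b}+O(N)\le2\tau+O(N).$$

For a matching lower bound, choose $\theta$ with $\phi_i=-\tau$. Let $b$ alternate between $\pm1$ on $\lfloor\sqrt N\rfloor$ consecutive nodes around $i$ and vanish elsewhere. Then $Lb=b$ except at four nodes, and $\phi_j=-\tau+O(N^{3/2})$ on the nodes involved. Hence $\chi\sim2\tau$, and Theorem 3 gives

$$r^\star\sim\frac{9\sqrt3}{2N^2}.$$

## 5 Conclusion

The common penalty of Proximal-Tracking can have any value, but it must be shared accurately. With two or more decision variables, the local metrics must be exactly proportional. On slowly mixing networks with self-weights bounded away from one, the spread of the scale factors that is always safe is of the order of the inverse mixing time.

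Our criterion is asymptotically exact for this threshold. On a fixed network, it leaves undecided those penalties with $\Gamma\succeq0$ that meet neither sufficient condition of Theorem 2. The general counterexamples use nearly parallel lines and may diverge slowly. Necessary conditions for $n=1$ remain open.

## Appendix

### Proof of Lemma 1

*Proof of (10a).* The identity follows by multiplying

$$\phi_ib_i-\phi_jb_j=(\phi_i-\phi_j)b_i+\phi_j(b_i-b_j)$$

by $w_{ij}$ and summing over $j$. By Jensen's inequality,

$$\|L_\phi b\|^2\le\|\phi\|_\infty^2\sum_{i,j}w_{ij}(b_i-b_j)^2=2\|\phi\|_\infty^2\|b\|_L^2.$$

*Proof of (10b).* Since $D-WDW=LD+DL-K$,

$$b^\top\Gamma b=2(DLb)^\top\big(b+L(\psi\circ b)\big)-\|b\|_K^2.$$

By (10a) and the Poisson equation, $b+L(\psi\circ b)=Cb+L_\psi b$. Substituting proves the claim.

*Proof of (10c).* We have $\Gamma_{ii}=2L_{ii}/c_i-(1-2\psi_i)K_{ii}$ and $K_{ii}\ge L_{ii}^2/c_i$. If $\psi_i\le-1/\alpha$, then $(1-2\psi_i)L_{ii}>2$, so $\Gamma_{ii}<0$.

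*Proof of (10d).* The bounds on $D$ follow from $|c_i-1|\le\eta\le1/2$. The first inequality follows from $B-2WL=L(D-I)W+W(D-I)L$.

For the second, write $b^\top Rb=(Lb)^\top D(2W+\frac12L)b$. The matrix $2W+\frac12L$ commutes with $L$ and has its spectrum in $[\frac12,2]$. Hence

$$b^\top Rb\ge\tfrac12\|b\|_L^2-4\eta\|b\|_L\|b\|\ge\tfrac14\|b\|_L^2-16\eta^2\|b\|^2.\qquad\square$$

### Proof of Proposition 1

Here $\psi\ne0$. Let $\theta=\mathbb 1-N\psi/\|\psi\|^2$ and $\Theta=\operatorname{diag}(\theta)$. Give agent $i$ the map $\varepsilon\theta_iO$, where $O$ is the rotation of the plane by $\pi/2$. These maps sum to $N\varepsilon O$, which is invertible. They are monotone, so (3) determines the iterates uniquely.

Take a complex vector $h\ne0$ with $Oh=\iota h$, and look for a mode $x=t\otimes h$ in Lemma 2. We need $Q(s)+\iota\varepsilon s\Theta$ to be singular. For small $s\ne0$, this is equivalent to singularity of $sI+\iota\varepsilon T(s)\Theta$.

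By (18), $T(s)\Theta$ has the simple eigenvalue

$$\nu(s)=1+\frac{2\psi^\top\theta}Ns+O(s^2)=1-2s+O(s^2).$$

The equation $s=-\iota\varepsilon\nu(s)$ has a solution $s=-\iota\varepsilon+2\varepsilon^2+O(\varepsilon^3)$. Then $|1-s|^2=1-3\varepsilon^2+O(\varepsilon^3)$, and Lemma 2 applies for small $\varepsilon>0$. □

### Proof of Proposition 2

If the penalties are equal, then $C_iH_{ij}=H_{ij}C_j=w_{ij}I$, and (7) is Step 1.

In general, let $\mathcal L$ be the symmetric block Laplacian $(\mathcal Lx)_i=\sum_jH_{ij}(x_i-x_j)$. Its kernel consists of the consensus vectors. The minimum of $\|z_1\|_{D_i}^2+\|z_2\|_{D_j}^2$ subject to $z_1-z_2=z$ is $\|z\|^2_{(C_i+C_j)^{-1}}$. Therefore

$$x^\top\mathcal Lx=\sum_{i<j}2w_{ij}\|x_i-x_j\|^2_{(C_i+C_j)^{-1}}\le2\sum_i(1-w_{ii})\|x_i\|_{D_i}^2\le\|x\|_D^2.$$

Thus $\hat L=C^{1/2}\mathcal LC^{1/2}$ satisfies $0\preceq\hat L\preceq I$.

The variables $C^{-1/2}x_k$, $C^{1/2}g_k$ and $C^{1/2}v_k$ obey (3) with unit penalties, functions $\varphi_i(C_i^{1/2}\,\cdot)$, and $\hat W=I-\hat L$ in place of $W$. Optimal pairs correspond to the subgradient pairs in $\ker\hat L\times(\ker\hat L)^\perp$.

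With $P=G=0$ and $\beta=1$, the proof of Lemma 3 applies unchanged, taking $J$ to be the orthogonal projector onto $\ker\hat L$. Here $R=2\hat L-\frac32\hat L^2\succeq\frac12\hat L$, and so

$$\Phi(x,u)\ge\tfrac12\|x\|_{\hat L}^2+\tfrac12u^\top(\hat L+\hat W^2)u\ge\tfrac38\big(\|x\|_{\hat L}^2+\|u\|^2\big).$$

The iterates therefore converge to a common optimal solution. □
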